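\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{problem}{Open Problem}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\Part}{\mathcal P}
\newcommand{\ProcX}{\mathbb X}
\newcommand{\ProcY}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\nats}{\mathbb N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hmu}{\hat\mu}
\newcommand{\rt}{\sqrt{\cdot}\,}
\newcommand{\eps}{\varepsilon}

\title{Universal Online Learning with Arbitrarily Dependent Responses\\ at Every Attainable Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
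For every bounded separable metric loss, we give an online learning rule whose regret against every measurable function, with arbitrary responses, is $o(r(T))$ whenever the input process satisfies an explicit condition. Here $r$ is any rate growing faster than $\sqrt{T\log\log T}$, and the rule knows neither $r$ nor the process. The case $r(T)=T$ recovers the consistency guarantees of Hanneke and of Blanchard and Jaillet for these losses. For classification, Hilbert-valued regression, and all value spaces with finite entropy integral, the condition is also necessary. There, one rule attains every such rate that any rule can attain under the given input process. We prove a corresponding exact result for the squared loss, at every rate tending to infinity. We also construct a compact value space for which no single rule attains all attainable rates.
\end{abstract}

\noindent\textbf{Keywords:} statistical learning theory, universal consistency, rates of convergence, stochastic processes, optimistically universal learning, online learning

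\section{Introduction}

In online learning, a learner is shown an input $X_t$, predicts $\hat Y_t$, and is then told the response $Y_t$. For a loss $\ell$, its \emph{regret} against a function $f$ is
\[
R_T(f)=\sum_{t=1}^T\big(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\big).
\]
Sublinear regret requires a restriction either on $f$ \citep[see][]{CL06} or on the data. The theory of universal consistency takes the second route and allows every measurable $f$. It began with i.i.d.\ data \citep{S77,DGL96} and was later extended to stationary ergodic data \citep[e.g.,][]{GLM99}.

\citet{H22} showed that only the inputs need to be restricted. If their limiting frequencies form a continuous submeasure, one rule has regret $o(T)$ for any responses. \citet{BJ23} then determined exactly which input processes permit regret $o(T)$. They also gave a rule that succeeds under all of them, a property called \emph{optimistic universality}. The class of processes in these theorems therefore cannot be enlarged.

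In this work we strengthen the conclusion. Many input processes permit regret much smaller than $T$, against all measurable functions and with arbitrary responses. We ask which rates a given process permits, and whether a learner can attain them without knowing the process.

For classification, and for the usual metric regression problems, the answer is as follows. Let $N_T(B)$ count the visits to a set $B$ up to time $T$, and let $r$ grow faster than $\sqrt{T\log\log T}$. Regret $o(r(T))$ is possible if and only if
\[
\sum_k\sqrt{N_T(B_k)}=o(r(T))\quad\text{almost surely}
\]
for every countable measurable partition $\{B_k\}$ of the input space. Moreover, a single rule achieves this for all processes and all such rates at once. The upper bound comes from a theorem for all bounded separable metric losses. Its hypothesis is a weighted form of Hanneke's condition, and it contains both cases of the dichotomy of Blanchard and Jaillet.

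Like the rule of \citet{H22}, ours runs Hedge over countably many experts. Each of our experts starts from a simple function $g$ and runs a separate learner at every input point $x$, strongly biased toward the value $g(x)$. The expert pays little where $g$ is close to $f$, and a constant multiple of the minimax regret elsewhere.

\section{Formal Setup and Main Results}

We use the setting of \citet{H22}. The input space $\X$ is separable and metrizable, with its Borel $\sigma$-algebra. Except when we discuss the squared loss, $(\Y,\ell)$ is a separable metric space with at least two points and diameter at most $1$. Closed balls in $\Y$ are written $B(b,\eps)$. An \emph{online learning rule} computes $\hat Y_t$ measurably from $X_{1:t}$, $Y_{1:(t-1)}$, and internal randomness independent of the data. A \emph{partition} is always a countable measurable partition of $\X$.

A \emph{rate} is a function $r:\nats\to(0,\infty)$ with $r(T)\to\infty$. A rule \emph{attains} $r$ under a process $\ProcX=\{X_t\}_{t\ge1}$ if
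\[
\limsup_{T\to\infty}\frac{R_T(f)}{r(T)}\le0\quad\text{a.s.}
\]
for every measurable $f:\X\to\Y$ and every response process $\ProcY$ defined jointly with $\ProcX$. For $r(T)=T$ this is strong universal consistency.

We call $r$ \emph{admissible} if $\sqrt{T\log\log T}=o(r(T))$. This is the natural threshold. In binary classification with fair-coin responses, the mistakes of any rule are themselves fair coins, while the better constant predictor errs at most $T/2$ times. By the law of the iterated logarithm, no rule attains $\sqrt{T\log\log T}$.

Let $N_T(A)=\sum_{t\le T}\ind_A(X_t)$ and $N_T(x)=N_T(\{x\})$. Given $\ProcX$, $r$, and a function $\phi:\{0,1,\dots\}\to[0,\infty)$ with $\phi(0)=0$, define for measurable $A\subseteq\X$
\[
\hmu(A;\phi)=\limsup_{T\to\infty}\frac1{r(T)}\sum_{x\in A}\phi(N_T(x)).
\]
The sum has at most $T$ nonzero terms. We say $\hmu(\cdot\,;\phi)$ is \emph{continuous} if $\hmu(A_k;\phi)\to0$ a.s.\ for every sequence of measurable sets $A_k\downarrow\emptyset$. For $\phi(n)=n$ and $r(T)=T$, bounded convergence shows that this is exactly the hypothesis of \citet{H22}, which we call CS.

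The appropriate weight $\phi$ comes from the problem without inputs. A \emph{strategy} chooses a distribution $q_t$ on $\Y$ as a measurable function of $y_{1:(t-1)}$. Write $\ell(q,y)=\int\ell(z,y)\,q(dz)$. The regret of the strategy against $a\in\Y$ after $n$ rounds is $\sum_{t\le n}(\ell(q_t,y_t)-\ell(a,y_t))$. For $\eps\in(0,1]$, let
\[
V_\eps(n)=\sup_{b\in\Y}\ \inf_{\text{strategies}}\ \sup_{y_{1:n}\in\Y^n,\ a\in B(b,\eps)}\ \sum_{t=1}^n\big(\ell(q_t,y_t)-\ell(a,y_t)\big).
\]
Thus $V_1(n)$ is the minimax regret against all of $\Y$. Always predicting $b$ shows that $V_\eps(n)\le\eps n$.

\begin{condition}\label{con:general}
(a) $\hmu(\cdot\,;V_1)$ is continuous, and (b) $\hmu(\X;V_\eps)\to0$ a.s.\ as $\eps\downarrow0$.
\end{condition}

\begin{theorem}\label{thm:general}
There is an online learning rule $\hat f$, depending only on $\X$ and $(\Y,\ell)$, that attains $r$ under $\ProcX$ for every admissible $r$ and every $\ProcX$ satisfying Condition~\ref{con:general} with that $r$.
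\end{theorem}

Call $(\Y,\ell)$ a \emph{root-$n$ space} if $V_1(n)=O(\sqrt n)$ and $\sup_{n\ge1}V_\eps(n)/\sqrt n\to0$ as $\eps\downarrow0$. For these spaces Theorem~\ref{thm:general} is exactly optimal, and its hypothesis takes a simple form.

\begin{condition}\label{con:root}
For every partition $\{B_k\}$, $\ \sum_k\sqrt{N_T(B_k)}=o(r(T))$ a.s.
\end{condition}

\begin{theorem}\label{thm:exact}
Let $(\Y,\ell)$ be a root-$n$ space. For every process $\ProcX$ and every admissible $r$, the following are equivalent:
\begin{enumerate}
\item[(i)] the rule $\hat f$ attains $r$ under $\ProcX$;
\item[(ii)] some rule, possibly designed for $\ProcX$ and $r$, attains $r$ under $\ProcX$;
\item[(iii)] Condition~\ref{con:root} holds;
\item[(iv)] Condition~\ref{con:general} holds.
\end{enumerate}
The implication from (ii) to (iii) holds without the root-$n$ assumption.
\end{theorem}

\begin{proposition}\label{prop:spaces}
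The following are root-$n$ spaces:
\begin{enumerate}
\item[(a)] finite or countably infinite sets with the $0$-$1$ loss;
\item[(b)] closed convex subsets of a separable Hilbert space with $\ell(y,y')=\|y-y'\|\le1$;
\item[(c)] spaces with $\int_0^1\sqrt{\ln M(u)}\,du<\infty$, where $M(u)$ is the least number of balls of radius $u$ covering $\Y$.
\end{enumerate}
\end{proposition}

Case (c) includes every bounded subset of a finite-dimensional normed space, after rescaling. Some assumption on the value space is needed for a best rule to exist.

\begin{theorem}\label{thm:negative}
There is a compact metric space $(\Y,\ell)$ with the following property. Under a constant input process, every rule fails to attain some nondecreasing admissible rate that another rule attains.
\end{theorem}

For the squared loss, the characterization is different and needs no admissibility assumption.

\begin{condition}\label{con:square}
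(a) For every partition $\{B_k\}$, $|\{k:N_T(B_k)>0\}|=o(r(T))$ a.s., and (b) $\hmu(\X;\psi_\lambda)\to0$ a.s.\ as $\lambda\to\infty$, where $\psi_\lambda(n)=\ln(1+n/\lambda)$.
\end{condition}

\begin{theorem}\label{thm:square}
Let $\Y=[0,1]$ and $\ell(y,y')=(y-y')^2$. There is a deterministic rule such that, for every $\ProcX$ and every rate $r$, the following are equivalent: this rule attains $r$ under $\ProcX$; some rule attains $r$ under $\ProcX$; Condition~\ref{con:square} holds.
\end{theorem}

\paragraph{Examples}
Let $\Y$ be a root-$n$ space and let $r$ be admissible.

First let $\ProcX$ be i.i.d.\ on $\nats$, with probabilities $p_k\propto k^{-s}$ for some $1<s<2$. Then $\E\sum_k\sqrt{N_T(k)}\asymp\sum_k\min\{Tp_k,\sqrt{Tp_k}\}\asymp T^{1/s}$. By McDiarmid's inequality, the sum is a.s.\ within $O(\sqrt{T\log T})$ of its mean. Since the square root is subadditive, it suffices to check Condition~\ref{con:root} on the partition into singletons. Hence $r$ is attainable exactly when $T^{1/s}=o(r(T))$.

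Next let $\ProcX$ list points $Z_1,Z_2,\dots$ of $[0,1]$, repeating $Z_i$ exactly $i^2$ times. If $Z_i=1/i$, then $r$ is attainable exactly when $T^{2/3}=o(r(T))$. If the $Z_i$ are i.i.d.\ uniform, the strong law gives $T^{-2/3}\sum_{x\in A}\sqrt{N_T(x)}\to c\,\mathrm{Leb}(A)$ a.s., for a constant $c>0$. Condition~\ref{con:general} and Lemma~\ref{lem:finite} below then show that $r$ is attainable exactly when $T^{2/3}=O(r(T))$. So $\hat f$ has regret $o(T^{2/3})$ under the second process, while no rule has this under the first, although the two have the same pattern of repetitions.

Some repetition is necessary. If the inputs are a.s.\ distinct, Theorem~\ref{thm:exact} and Lemmas~\ref{lem:partition} and~\ref{lem:finite} show that every attainable $r$ satisfies $T=O(r(T))$. This agrees with the classical slow-rate theorems \citep[Chapter~7]{DGL96}.

\paragraph{Relation to prior results}
A process satisfies SMV if, for every partition, it a.s.\ visits $o(T)$ cells by time $T$. This condition is due to \citet{H21}, and \citet{B22} showed that it characterizes noiseless universal learning. The closest result to ours is that of \citet{BJ23}. Their property F-TiME says, in our notation, that $\inf_nV_1(n)/n=0$. For bounded losses they prove that the processes permitting regret $o(T)$ are the SMV processes if F-TiME holds, and the CS processes otherwise. In each case one rule succeeds under all of them. For bounded metric losses, these guarantees and that of \citet{H22} are instances of Theorem~\ref{thm:general} at a single rate.

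\begin{corollary}\label{cor:linear}
The rule $\hat f$ attains $r(T)=T$ under every CS process. If F-TiME holds, it does so under every SMV process.
\end{corollary}

Likewise, Condition~\ref{con:square} reduces to SMV when $r(T)=T$, in agreement with their result for powers of metrics. They also treat unbounded losses, which we do not. Their responses may depend on the learner's past randomness. Our upper bounds allow this too, since they use only that the sampling errors are martingale differences.

\citet{BHJ23} showed that SMV amounts to CS after duplicates are removed. They used this to combine a countable family of policies with separate learners at frequently repeated points. Our rule builds on that idea, and Lemma~\ref{lem:partition} is a weighted analogue of one direction of their equivalence. \citet{HW24} study optimistic universality for general concept classes, again at the level of $o(T)$. The theory of universal rates \citep{BHMVY21,HM26} fixes a concept class and ranges over i.i.d.\ distributions, whereas we fix an input process and range over all measurable functions and responses.

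\section{Proofs of the Theorems}

We begin with standard tools. We then prove two lemmas about processes and one about the learner used at a single point, and combine them.

Fix a countable base of $\X$, and let $\Part_d$ be the finite partition generated by its first $d$ sets. We say $\Part_d$ \emph{separates} $X_{1:T}$ if distinct points of the sample lie in distinct cells. For each sample this holds for all large $d$. Fix a countable dense set $D\subseteq\Y$. Let $\G$ be the countable set of functions $\X\to D$ that are constant on the cells of some $\Part_d$.

We use four elementary facts.
\begin{enumerate}
\item[(F1)] If each of the events $E_1,E_2,\dots$ has probability at least $p$, then infinitely many of them occur with probability at least $p$.
\item[(F2)] If $0\le Z\le W$ for a constant $W$, and $\E Z\ge W/8$, then $Z\ge W/16$ with probability at least $1/16$.
\item[(F3)] A martingale with uniformly bounded differences is a.s.\ $O(\sqrt{T\log\log T})$. This follows from the maximal Azuma inequality at the times $2^j$ and the Borel--Cantelli lemma.
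\item[(F4)] If $\theta,\theta'\in[1/4,3/4]$, $|\theta-\theta'|\le1/(4\sqrt m)$ and $i\le m$, then $\mathrm{Ber}(\theta)^{\otimes i}$ and $\mathrm{Ber}(\theta')^{\otimes i}$ are within total variation distance $1/2$. Indeed, their Kullback--Leibler divergence is at most $i(\theta-\theta')^2/(\theta'(1-\theta'))\le1/3$, and Pinsker's inequality applies.
\end{enumerate}

The first lemma is the usual bound for Hedge with a prior and a decreasing learning rate \citep[cf.][Chapter~2]{CL06}.

\begin{lemma}\label{lem:hedge}
Let $\pi$ be a positive probability vector on a countable set, let $\eta>0$, and let $l_{t,i}\in[0,1]$. Put $L_{t,i}=\sum_{s\le t}l_{s,i}$, and let $v_t$ be the probability vector with $v_{t,i}\propto\pi_i\exp(-\eta L_{t-1,i}/\sqrt t)$. Then for all $n$ and $i$,
\[
\sum_{t=1}^n\sum_jv_{t,j}l_{t,j}\le L_{n,i}+\Big(\frac{\ln(1/\pi_i)}\eta+\frac\eta4\Big)\sqrt n.
\]
\end{lemma}

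\begin{proof}
Let $\theta_t=\eta/\sqrt t$ and $\Phi_t(\theta)=-\theta^{-1}\ln\sum_j\pi_je^{-\theta L_{t,j}}$. Hoeffding's lemma gives
$\sum_jv_{t,j}l_{t,j}\le\Phi_t(\theta_t)-\Phi_{t-1}(\theta_t)+\theta_t/8$.
By Jensen's inequality, $\Phi_{t-1}(\theta)$ is nonincreasing in $\theta$, so $\Phi_{t-1}(\theta_t)\ge\Phi_{t-1}(\theta_{t-1})$ for $t\ge2$. Now sum over $t$, using $\Phi_0=0$, $\Phi_n(\theta_n)\le L_{n,i}+\theta_n^{-1}\ln(1/\pi_i)$ and $\sum_{t\le n}\theta_t\le2\eta\sqrt n$.
\end{proof}

The next lemma takes the place of Lemma~24 of \citet{H21}. It needs no assumption on the process.

\begin{lemma}\label{lem:approx}
For every $\ProcX$, every measurable $f:\X\to\Y$ and every $\eps>0$, there are $g_k\in\G$ and measurable sets $A_k\downarrow\emptyset$ such that, almost surely, $\ell(g_k(X_t),f(X_t))\le\eps$ for all $k,t$ with $X_t\notin A_k$.
\end{lemma}

\begin{proof}
Let $\nu=\sum_t2^{-t}\,\mathrm{Law}(X_t)$. Enumerate $D$, and let $h(x)$ be its first point within distance $\eps$ of $f(x)$. The sets that are unions of cells of some $\Part_d$ form an algebra generating the Borel $\sigma$-algebra. They therefore approximate each level set of $h$ in $\nu$-measure. Since finitely many level sets carry all but an arbitrarily small mass, there are $g_k\in\G$ with $\nu(g_k\ne h)\le2^{-k}$. The set $Z=\limsup_k\{g_k\ne h\}$ is $\nu$-null, so a.s.\ no $X_t$ lies in it. Take $A_k=\big(\bigcup_{j\ge k}\{g_j\ne h\}\big)\setminus Z$.
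\end{proof}

We next pass from partitions to continuity.

\begin{lemma}\label{lem:partition}
If $\sum_k\phi(N_T(B_k))=o(r(T))$ a.s.\ for every partition $\{B_k\}$, then $\hmu(\cdot\,;\phi)$ is continuous.
\end{lemma}

\begin{proof}
Suppose continuity fails. Then there are $A_k\downarrow\emptyset$, numbers $\delta,p>0$, and an event $E$ of probability greater than $p$ on which $\hmu(A_k;\phi)>\delta$ for all $k$.

Set $k_1=1$. Given $k_j$, let $E_j(k,d)$ be the event that some $T\ge j$ satisfies
\[
\sum_{x\in A_{k_j}}\phi(N_T(x))>\delta r(T),\qquad N_T(A_k)=0,\qquad\Part_d\text{ separates }X_{1:T}.
\]
These events increase with $k$ and $d$, and their union contains $E$. Choose $k_{j+1}>k_j$ and $d_j$ so that $E_j=E_j(k_{j+1},d_j)$ has probability greater than $p$.

Let $\{B_k\}$ consist of $\X\setminus A_1$ and the sets $(A_{k_j}\setminus A_{k_{j+1}})\cap C$ for $j\ge1$ and $C\in\Part_{d_j}$. This is a partition. On $E_j$, at a time $T\ge j$ as above, distinct sample points in $A_{k_j}$ lie in distinct cells of it, and these cells are contained in $A_{k_j}$. Hence $\sum_k\phi(N_T(B_k))>\delta r(T)$. By (F1), this contradicts the hypothesis.
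\end{proof}

When $r(T)=T$, the total mass $\hmu(\X;\rt)$ is at most $1$. For smaller rates its finiteness has to be proved. The following lemma, in the spirit of Nikodym's boundedness theorem, does so by random thinning.

\begin{lemma}\label{lem:finite}
If $r$ is admissible and $\hmu(\cdot\,;\rt)$ is continuous, then $\hmu(\X;\rt)<\infty$ a.s.
\end{lemma}

\begin{proof}
Write $H_T(A)=\sum_{x\in A}\sqrt{N_T(x)}$, and suppose $\hmu(\X;\rt)=\infty$ with probability greater than $p>0$. For each $j\ge1$, choose $d_j$ so large that the following event $E_j$ has probability greater than $p$: some $T\ge j$ satisfies
\[
r(T)\ge\sqrt T,\qquad H_T(\X)\ge2^{j+1}r(T),\qquad\Part_{d_j}\text{ separates }X_{1:T}.
\]
Form a random set $C_j$ by keeping each cell of $\Part_{d_j}$ with probability $2^{-j}$, independently of everything else.

Condition on a realization of $\ProcX$ in $E_j$, and let $T$ be the least time as above. Then $H_T(C_j)$ has mean at least $2r(T)$. Its variance is at most $2^{-j}\sum_xN_T(x)\le r(T)^2/2$. By Chebyshev's inequality, $H_T(C_j)\ge r(T)$ with conditional probability at least $1/2$. By (F1), with probability at least $p/2$,
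\begin{equation}\label{eq:thin}
\text{for infinitely many $j$, some $T\ge j$ has }H_T(C_j)\ge r(T).
\end{equation}
Each $X_t$ lies in $C_j$ with probability $2^{-j}$, so a.s.\ no $X_t$ lies in $C_\infty=\limsup_jC_j$. By Fubini's theorem, we can fix the sets $C_j$ so that, with positive probability, \eqref{eq:thin} holds and $\ProcX$ avoids $C_\infty$. On that event, the sets $A_k=\big(\bigcup_{j\ge k}C_j\big)\setminus C_\infty$ all have $\hmu(A_k;\rt)\ge1$. Since $A_k\downarrow\emptyset$, this contradicts continuity.
\end{proof}

We now turn to the learner at a single point. There is $c>0$ such that
\begin{equation}\label{eq:root-lower}
V_1(n)\ge c\sqrt n\quad\text{for all }n.
\end{equation}
To see this, draw the responses independently and uniformly from two points at distance $\Delta>0$. By the triangle inequality, every strategy has expected total loss at least $n\Delta/2$. The better of the two points has expected total loss $\Delta(n-\E|S_n|)/2$, where $S_n$ is a simple random walk, and $\E|S_n|\asymp\sqrt n$.

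The next construction uses the doubling trick, together with a biased prior that protects a default expert \citep[cf.][]{EKMW08}.

\begin{lemma}\label{lem:local}
For each $\eps\in(0,1]$ there is $K_\eps<\infty$ with the following property. For each $b\in\Y$ there is a strategy $S_{b,\eps}$, supported on $D$, whose regret after any number $n$ of rounds, on any sequence, is at most
\[
4V_\eps(n)+6\eps\sqrt n\ \text{ against every }a\in B(b,\eps),\qquad
K_\eps V_1(n)\ \text{ against every }a\in\Y.
\]
\end{lemma}

\begin{proof}
Appending responses equal to $a$ cannot decrease the regret against $a$. So a worst-case regret bound at horizon $m$ also holds at all earlier times, and $V_\eps$ is nonnegative and nondecreasing. Put $w(n)=V_\eps(n)+\eps\sqrt n$. For each $m\ge1$, some strategy has regret strictly less than $w(m)$ in the worst case against $B(b,\eps)$ at horizon $m$. Rounding its predictions to sufficiently close points of $D$, we may assume it is supported on $D$.

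For $i\ge0$, let $m_i=\max\{m:w(m)\le2^iw(1)\}$. Play consecutive blocks of lengths $m_0,m_1,\dots$, starting the strategy for horizon $m_i$ afresh in block $i$. If round $n$ is in block $i\ge1$, then $n>m_{i-1}$, so $w(n)>2^{i-1}w(1)$. The regret against $B(b,\eps)$ is then at most $\sum_{j\le i}2^jw(1)\le4w(n)$. In block $0$ it is at most $w(1)\le w(n)$. Call this strategy $S'$. The same construction with radius $1$ gives a strategy $S''$ with regret at most $4V_1(n)+4\sqrt n$ against all of $\Y$.

Let $S_{b,\eps}$ mix $S'$ and $S''$ by Lemma~\ref{lem:hedge}, with $\eta=\eps$ and prior $(e^{-\eps^2},1-e^{-\eps^2})$. Its loss exceeds that of $S'$ by at most $\frac54\eps\sqrt n$, which gives the first bound. Its loss exceeds that of $S''$ by at most $C_\eps\sqrt n$, where $C_\eps$ depends only on $\eps$. Together with \eqref{eq:root-lower}, this gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
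There is one expert for each pair $(g,\eps)$ with $g\in\G$ and $\eps\in\{1,\frac12,\frac13,\dots\}$. At time $t$, this expert outputs the distribution chosen by $S_{g(X_t),\eps}$ after seeing the responses $(Y_s:s<t,\ X_s=X_t)$. Mix the experts by Lemma~\ref{lem:hedge}, with $\eta=1$ and any fixed positive prior, to obtain a distribution $q_t$ on $D$. The rule $\hat f$ draws $\hat Y_t$ from $q_t$ using fresh randomness. It is measurable because $\G$ and $D$ are countable and the diagonal of $\X^2$ is product measurable.

Let $r$ be admissible and suppose Condition~\ref{con:general} holds. Fix $\ProcY$ and $f$. By (F3),
\[
\sum_{t\le T}\big(\ell(\hat Y_t,Y_t)-\ell(q_t,Y_t)\big)=o(r(T))\quad\text{a.s.}
\]
By Lemma~\ref{lem:hedge}, the total loss of the $q_t$ exceeds that of any fixed expert by at most $O(\sqrt T)=o(r(T))$.

Fix $\eps$, and take $g_k$ and $A_k$ from Lemma~\ref{lem:approx}. At each visited point $x\notin A_k$ we have $f(x)\in B(g_k(x),\eps)$. Applying Lemma~\ref{lem:local} separately at each visited point, the regret of the expert $(g_k,\eps)$ against $f$ is at most
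\[
\sum_{x\in\X}\Big(4V_\eps(N_T(x))+6\eps\sqrt{N_T(x)}\Big)+K_\eps\sum_{x\in A_k}V_1(N_T(x)).
\]
Hence, almost surely, for every $k$,
\[
\limsup_{T\to\infty}\frac{R_T(f)}{r(T)}\le4\hmu(\X;V_\eps)+6\eps\,\hmu(\X;\rt)+K_\eps\,\hmu(A_k;V_1).
\]
The last term vanishes as $k\to\infty$, by Condition~\ref{con:general}(a). That condition and \eqref{eq:root-lower} also show that $\hmu(\cdot\,;\rt)$ is continuous, so $\hmu(\X;\rt)<\infty$ a.s.\ by Lemma~\ref{lem:finite}. Letting $\eps\downarrow0$ and using Condition~\ref{con:general}(b) completes the proof.
\end{proof}

Our lower bounds use the testing arguments of Le Cam and Assouad \citep[see][Chapter~2]{T09}. They are applied along a sequence of random times, in such a way that one fixed comparator is hard at infinitely many of them.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Theorem~\ref{thm:general} shows that (iv) implies (i), and (i) trivially implies (ii). Under (iii), Lemmas~\ref{lem:partition} and~\ref{lem:finite} show that $\hmu(\cdot\,;\rt)$ is continuous and has a.s.\ finite total mass. The two properties defining a root-$n$ space then give the two parts of (iv).

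It remains to show that (ii) implies (iii), for any metric value space. Suppose (iii) fails. Then there are a partition $\{B_k\}$ and $\delta,p>0$ such that, with probability greater than $p$,
\[
\limsup_{T\to\infty}\frac1{r(T)}\sum_k\sqrt{N_T(B_k)}>\delta.
\]
Any $K$ cells contribute at most $\sqrt{KT}=o(r(T))$, so deleting finitely many cells does not change the limit superior. We can therefore split $\nats$ into consecutive finite intervals $I_1,I_2,\dots$, each chosen long enough that
\[
E_j=\Big\{\text{some }T\ge j\text{ has }\sum_{k\in I_j}\sqrt{N_T(B_k)}>\delta r(T)\Big\}
\]
has probability greater than $p$. On $E_j$, let $\tau_j$ be the least such $T$. For $k\in I_j$, put $n_k=N_{\tau_j}(B_k)$ on $E_j$, and $n_k=0$ otherwise. Let $\gamma_k=1/(8\sqrt{n_k})$ if $n_k>0$, and $\gamma_k=0$ otherwise. All of these quantities are functions of $\ProcX$.

Fix $a,b\in\Y$ with $\Delta=\ell(a,b)>0$. Draw $\sigma_1,\sigma_2,\dots$ independently and uniformly from $\{a,b\}$, independently of $\ProcX$, and let $f_\sigma=\sigma_k$ on $B_k$. Given $\ProcX$ and $\sigma$, draw the responses independently in $\{a,b\}$, with $Y_t=\sigma_k$ with probability $\frac12+\gamma_k$ when $X_t\in B_k$.

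Consider any rule. Let $e_t$ be the conditional mean of the $t$-th term of $R_T(f_\sigma)$, given $\ProcX$, $\sigma$, the internal randomness, and $Y_{1:(t-1)}$. When $X_t\in B_k$,
\begin{equation}\label{eq:excess}
e_t=2\gamma_k\ell(\hat Y_t,\sigma_k)+\big(\tfrac12-\gamma_k\big)\big(\ell(\hat Y_t,a)+\ell(\hat Y_t,b)-\Delta\big)\ge2\gamma_k\ell(\hat Y_t,\sigma_k)\ge0.
\end{equation}

Condition on a realization of $\ProcX$ in $E_j$. Take $k\in I_j$ and $t\le\tau_j$ with $X_t\in B_k$. The internal randomness and the responses outside $B_k$ are independent of $\sigma_k$ and the responses inside $B_k$. Once the former are fixed, $\hat Y_t$ is a function of fewer than $n_k$ responses inside $B_k$. The events $\{\ell(\hat Y_t,a)<\Delta/2\}$ and $\{\ell(\hat Y_t,b)<\Delta/2\}$ are disjoint. So by (F4), $\ell(\hat Y_t,\sigma_k)\ge\Delta/2$ with conditional probability at least $1/4$. Consequently the variable
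\[
Z_j=\sum_{k\in I_j}\ \sum_{t\le\tau_j:\,X_t\in B_k}\Delta\gamma_k\,\ind\big[\ell(\hat Y_t,\sigma_k)\ge\Delta/2\big]
\]
lies in $[0,W_j]$ and has conditional mean at least $W_j/4$, where
\[
W_j=\frac\Delta8\sum_{k\in I_j}\sqrt{n_k}>\frac{\Delta\delta}8\,r(\tau_j).
\]
By \eqref{eq:excess}, $\sum_{t\le\tau_j}e_t\ge Z_j$. By (F2) and (F1), with probability at least $p/16$ there are infinitely many $T$ with $\sum_{t\le T}e_t\ge\Delta\delta\,r(T)/128$.

By (F3), $R_T(f_\sigma)-\sum_{t\le T}e_t=o(r(T))$ a.s. Thus $\limsup_TR_T(f_\sigma)/r(T)>0$ with positive probability. By Fubini's theorem, the same holds for some fixed value of $\sigma$. Fixing $\sigma$ does not change the law of $\ProcX$, so the rule does not attain $r$ under $\ProcX$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Take $r(T)=T$. Since $V_\eps(n)\le\eps n$, Condition~\ref{con:general}(b) always holds, and CS implies Condition~\ref{con:general}(a).

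Now assume SMV and F-TiME. By the Cauchy--Schwarz inequality, SMV implies Condition~\ref{con:root}, so $\hmu(\cdot\,;\rt)$ is continuous by Lemma~\ref{lem:partition}. Given $\delta>0$, choose $m$ with $V_1(m)<\delta m$. Restarting every $m$ rounds gives $V_1(n)\le\delta n+m\le\delta n+m\sqrt n$ for $n\ge1$. Hence $\hmu(A;V_1)\le\delta+m\,\hmu(A;\rt)$ for all $A$. As $\delta$ is arbitrary, Condition~\ref{con:general}(a) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spaces}]
We use the standard bound for projected online gradient descent \citep{Z03}. On a closed convex subset of a Hilbert space, with convex losses whose subgradients have norm at most $1$ and step size $\rho/\sqrt n$, the regret after $n$ rounds is at most $\rho\sqrt n$ against all points within distance $\rho$ of the starting point. In case (b), this gives $V_\eps(n)\le\eps\sqrt n$.

In case (a), apply the same bound to $\{q\in\ell^2(\Y):q\ge0,\ \sum_yq(y)\le1\}$, with losses $1-q(y_t)$ and starting point $0$. Assigning the unused mass to a fixed label can only reduce the loss. Hence $V_1(n)\le\sqrt n$. Also $V_\eps=0$ for $\eps<1$, since these balls are singletons.

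For (c) we use chaining \citep[cf.][]{CL99}. Define $U_\eps(n)$ like $V_\eps(n)$, but with predictions confined to $B(b,2\eps)$. Then $V_\eps(n)\le U_\eps(n)\le\eps n$. The ball $B(b,\eps)$ is covered by at most $M(\eps/4)$ balls of radius $\eps/2$ with centers in $B(b,\eps)$. Confined strategies for these smaller balls predict inside $B(b,2\eps)$, so in each round their losses lie in an interval of length $4\eps$. Shift and rescale these losses, and apply Lemma~\ref{lem:hedge} with a uniform prior and the best $\eta$. This gives
\[
U_\eps(n)\le U_{\eps/2}(n)+4\eps\sqrt{n\ln M(\eps/4)}.
\]
Iterating yields $V_\eps(n)\le32\sqrt n\int_0^{\eps/4}\sqrt{\ln M(u)}\,du$, which proves both required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
\emph{The space.} For $u\ge1$, put $n_u=2^{8^u}$ and $\eps_u=n_u^{-1/4}$. Thus $n_{u+1}=n_u^8$ and $\eps_1=1/4$. Build a rooted tree with nodes $1,2,\dots$ in breadth-first order, in which node $u$ has one child for each label $s\in\{-1,1\}^{n_u}$.

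We work in $c_0$ with the supremum norm and unit vectors $e_{u,t}$, for $u\ge1$ and $1\le t\le n_u$. Set $p_1=0$. For the child $v$ of $u$ with label $s$, set $p_v=p_u+\eps_u\sum_ts_te_{u,t}$. For an infinite branch $\beta$, let $p_\beta$ be the limit of $p_u$ along $\beta$, so that $\|p_\beta-p_u\|=\eps_u$ for $u\in\beta$. Let $\Y$ consist of all the $p_u$, all the $p_\beta$, and the points
\[
w_{u,t,\pm1}=p_u\pm2\eps_ue_{u,t}.
\]
Its diameter is at most $1$. Each node has finitely many children and finitely many associated points. So every sequence in $\Y$ has a subsequence that is constant, or whose nodes or branches share longer and longer initial segments with some branch $\beta$. In the second case the subsequence converges to $p_\beta$. Hence $\Y$ is compact.

Under a constant input process, a comparator is just a point of $\Y$. For a branch $\alpha=(u_1,u_2,\dots)$, put $n_{u_0}=0$ and define
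\[
r_\alpha(T)=n_{u_j}^{3/4}\qquad\text{for }n_{u_{j-1}}<T\le n_{u_j}.
\]
This rate is nondecreasing and at least $T^{3/4}$, so it is admissible.

\emph{Each $r_\alpha$ is attainable.} Apply Lemma~\ref{lem:hedge} with $\eta=1$ to the constant experts $p_u$, $w_{u,t,\pm1}$ and $p_\alpha$, giving $p_u$ prior mass proportional to $u^{-2}$. Sample predictions from the weights. By (F3), the sampling error is $o(r_\alpha(T))$. Against any of these experts the remaining regret is $O(\sqrt T)$.

The other comparators are the points $p_\beta$ with $\beta\ne\alpha$. For all large $j$, the node $u=u_j$ is not on $\beta$. Let $v$ be the least node of $\beta$ exceeding $u$. Its parent is at most $u-1$, so $v\le1+\sum_{u'<u}2^{n_{u'}}\le2^{n_{u-1}+1}$, and $\ln v=O(n_u^{1/8})$. Also $\|p_\beta-p_v\|=\eps_v\le n_u^{-2}$. Comparing with the expert $p_v$, the remaining regret against $p_\beta$ at any $T\le n_u$ is at most $O(n_u^{5/8})+1=o(n_u^{3/4})$. So this rule attains $r_\alpha$.

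\emph{No rule attains every $r_\alpha$.} Fix a rule, and draw $\alpha$ by choosing children uniformly at random. For $n_{u_{j-1}}<t\le n_{u_j}$, write $u=u_j$, let $s$ be the label of $u_{j+1}$, and set $Y_t=w_{u,t,s_t}$. Then $\ell(p_\alpha,Y_t)=\eps_u$.

Condition on the internal randomness, the current node $u$, and $s_1,\dots,s_{t-1}$. These determine $\hat Y_t$ and leave $s_t$ uniform. The two possible responses are at distance $4\eps_u$, so the conditional expected loss of the rule is at least $2\eps_u$. The conditional expected regrets up to time $n_{u_j}$ therefore sum to at least $n_{u_j}\eps_{u_j}=r_\alpha(n_{u_j})$. By (F3), $\limsup_TR_T(p_\alpha)/r_\alpha(T)\ge1$ a.s. By Fubini's theorem, this holds a.s.\ for some fixed $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
\emph{The rule.} Define $\G$ using $D=\mathbb Q\cap[0,1]$. For $g\in\G$ and $\lambda\in\nats$, the expert $(g,\lambda)$ predicts
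\[
\frac{\lambda g(X_t)+\sum_{s<t:\,X_s=X_t}Y_s}{\lambda+N_{t-1}(X_t)}.
\]
Fix a positive prior $\pi$ on the experts, and let $L_{t,i}$ be the cumulative loss of expert $i$. The rule averages their predictions with weights proportional to $\pi_ie^{-L_{t-1,i}/2}$. The map $z\mapsto e^{-(z-y)^2/2}$ is concave on $[0,1]$ for each $y\in[0,1]$. So Jensen's inequality and telescoping show that the total loss of the rule is at most $L_{T,i}+2\ln(1/\pi_i)$ for every $i$ \citep[cf.][Section~3.3]{CL06}.

\emph{Sufficiency.} We use a standard calculation for regularized averages \citep[cf.][]{AW01}. Let $y_1,\dots,y_n$ be the responses at a point $x$, and let $z_1,\dots,z_n$ be the predictions of the expert $(g,\lambda)$ there. Let $F_i$ be the minimum over $a$ of $\lambda(a-g(x))^2+\sum_{j\le i}(a-y_j)^2$. The quadratic defining $F_{i-1}$ equals $F_{i-1}+(\lambda+i-1)(a-z_i)^2$, so
\[
F_i-F_{i-1}=\Big(1-\frac1{\lambda+i}\Big)(y_i-z_i)^2.
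\]
Summing gives $\sum_i(y_i-z_i)^2\le F_n+\sum_{i\le n}(\lambda+i)^{-1}$. Hence the regret at $x$ against $f(x)$ is at most $\lambda(f(x)-g(x))^2+\psi_\lambda(n)$.

Let $\chi(n)=\ind[n\ge1]$, and apply Lemma~\ref{lem:approx} with the metric $|y-y'|$. Almost surely, for every $\lambda$ and $k$,
\[
\limsup_{T\to\infty}\frac{R_T(f)}{r(T)}\le\lambda\,\hmu(A_k;\chi)+\lambda\eps^2\hmu(\X;\chi)+\hmu(\X;\psi_\lambda).
\]
Condition~\ref{con:square}(a) and Lemma~\ref{lem:partition} make $\hmu(\cdot\,;\chi)$ continuous. Condition~\ref{con:square}(b) gives $\hmu(\X;\chi)<\infty$ a.s., because $\psi_\lambda\ge\psi_\lambda(1)\chi$. Let $k\to\infty$, then $\eps\downarrow0$ along a sequence, and then $\lambda\to\infty$. The right side tends to $0$.

\emph{Necessity of (a).} Suppose (a) fails for $\{B_k\}$, and let $J_T$ be the number of cells visited by time $T$. Let $f$ take independent fair-coin values in $\{0,1\}$ on the cells, and set $Y_t=f(X_t)$. Then $R_T(f)$ is the total loss of the rule. At the first visit to each cell, the conditional expected loss is at least $1/4$. The martingale strong law along these visits gives $\liminf_TR_T(f)/J_T\ge1/4$ a.s.\ on $\{J_T\to\infty\}$. Since $r(T)\to\infty$, it follows that $\limsup_TR_T(f)/r(T)>0$ with positive probability. Fubini's theorem then fixes $f$.

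\emph{Necessity of (b).} Suppose (b) fails. Then there are $\delta,p>0$ such that, with probability greater than $p$, $\hmu(\X;\psi_\lambda)>\delta$ for all $\lambda$. For $j\ge1$, put $\eps_j=2^{-j-2}$ and $\lambda_j=\eps_j^{-2}$. Choose $d_j$ so that the following event $E_j$ has probability greater than $p$: some $T\ge j$ satisfies
\[
\sum_x\psi_{\lambda_j}(N_T(x))>\delta r(T),\qquad\Part_{d_j}\text{ separates }X_{1:T}.
\]
On $E_j$, let $\tau_j$ be the least such $T$. Let $C_j(x)$ be the cell of $\Part_{d_j}$ containing $x$. Take independent uniform variables $\xi_{j,C}$ on $[-1,1]$, independent of $\ProcX$, and define
\[
f(x)=\frac12+\sum_{j\ge1}\eps_j\xi_{j,C_j(x)}\in\Big[\frac14,\frac34\Big].
\]
Given $\ProcX$ and $\xi$, draw $Y_t\sim\mathrm{Ber}(f(X_t))$ independently. Fix any rule, and let $Q_T=\sum_{t\le T}(\hat Y_t-f(X_t))^2$.

Condition on a realization of $\ProcX$ in $E_j$. Suppose $t\le\tau_j$ is the $(i+1)$-st visit to $x$, and put $h_t=1/(8\sqrt{\lambda_j+i})\le\eps_j/8$. Condition further on the internal randomness, on all the $\xi$ variables except $\xi_{j,C_j(x)}$, and on the earlier responses at points other than $x$. None of those points lies in $C_j(x)$. So $\theta=f(x)$ is uniform on an interval $I\subseteq[1/4,3/4]$ of length $2\eps_j$, and $\hat Y_t$ is a function of $i$ independent $\mathrm{Ber}(\theta)$ variables.

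Let $e(\theta)$ be the probability, given $\theta$, that $|\hat Y_t-\theta|\ge h_t$. By (F4) with $m=\lambda_j+i$, we have $e(\theta)+e(\theta+2h_t)\ge1/2$ whenever both points lie in $I$. Such $\theta$ form an interval of length at least $\eps_j$. Integrating gives $2\int_Ie\ge\eps_j/2$, so the average of $e$ over $I$ is at least $1/8$.

Thus, given $\ProcX$, the variable $\sum_{t\le\tau_j}h_t^2\,\ind[|\hat Y_t-f(X_t)|\ge h_t]$ lies in $[0,W_j]$ and has mean at least $W_j/8$, where
\[
W_j=\sum_{t\le\tau_j}h_t^2\ge\frac1{64}\sum_x\psi_{\lambda_j}(N_{\tau_j}(x))>\frac{\delta}{64}\,r(\tau_j).
\]
This variable is at most $Q_{\tau_j}$. By (F2) and (F1), with probability at least $p/16$ we have $Q_T\ge\delta r(T)/1024$ for infinitely many $T$, and in particular $Q_T\to\infty$.

Finally,
\[
R_T(f)-Q_T=2\sum_{t\le T}(\hat Y_t-f(X_t))(f(X_t)-Y_t)
\]
is a martingale with predictable quadratic variation at most $Q_T$. By the strong law for square-integrable martingales, it is a.s.\ $o(Q_T)$ on $\{Q_T\to\infty\}$. Hence $\limsup_TR_T(f)/r(T)>0$ with positive probability, and Fubini's theorem fixes $f$.
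\end{proof}

\section{Open Problems}

Our exact characterization for metric losses covers the root-$n$ spaces. For other spaces we have shown that Condition~\ref{con:general} is sufficient and Condition~\ref{con:root} is necessary, and we have not closed the gap between them. Theorem~\ref{thm:negative} shows that a rule attaining all attainable rates need not exist there.

\begin{problem}
For which bounded separable metric spaces $(\Y,\ell)$ does one rule attain, under every input process, every admissible rate that is attainable under that process?
\end{problem}

The lower bound in Theorem~\ref{thm:exact} chooses the noise level in each cell using the number of future visits to that cell. This is allowed for arbitrarily dependent responses. By contrast, the lower bound for the squared loss uses only conditionally independent responses with a fixed conditional law.

\begin{problem}
In binary classification, is Condition~\ref{con:root} still necessary when each $Y_t$ must be conditionally independent of the future inputs given $X_{1:t}$ and $Y_{1:(t-1)}$?
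\end{problem}

\end{document}
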